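# UNIVERSAL PIECEWISE LINEAR REGRESSION OF INDIVIDUAL SEQUENCES: THE PRICE OF LATENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study piecewise linear regression of bounded individual sequences under squared loss when data reach the adaptation late. Without latency, the min-max regret for $J$ regions, order $p$ and outcomes bounded by $A$ is $pJA^2\ln n$ to first order. If outcomes arrive after $D$ steps, we show that the shape of the regions enters this leading term. The factor $pJ$ becomes $pJD$ for concentric regions, but $p\sum_j\lceil D/\tau_j\rceil$ for context trees, where $\tau_j$ is the shortest period of the $j$-th context. If instead the weights must be fixed before the newest observation arrives, the factor becomes $(p+3)J$ against regressors whose output stays in the outcome range. This holds for concentric regions when $p\ge2$ and for quantizer partitions when $p\ge3$. Explicit regressors attain all of these constants.

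**Index Terms**— Regression, piecewise linear, delayed feedback, tapped delay line, minimax regret

## 1. INTRODUCTION

Consider estimating outcomes $x[t]\in[-A,A]$ from windows $\underline y[t]=[y[t],\ldots,y[t-p+1]]^{\mathrm T}$ of observations $y[t]\in[-A_y,A_y]$, where both sequences are arbitrary. The competitor splits the space of windows into $J$ known regions and chooses a linear regressor for each in hindsight. A sequential regressor with regret $pJA^2\ln n+O(1)$ is given in [2]. Zeitler, Singer and Kozat [1] proved this constant optimal, assuming concentric regions when $p>1$.

That regressor needs both $x[t-1]$ and $y[t]$ to compute the weights it applies at time $t$. We ask what the min-max regret is when either one is late. The answer depends on the fact that consecutive windows overlap. The overlap limits how soon a region can be revisited, and it reveals all but one entry of the next window in advance.

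Delayed outcomes are treated in the information theory literature [5] and the machine learning literature [6, 7]. For fixed delay $D$, those results give regret of order $pJD\ln n$ here. The usual lower bound repeats each example $D$ times [5], which a delay line permits only for constant windows. For weights fixed in advance, the classical ridge regression bound has four times the optimal constant, provided the predictions stay in range [4, Theorem 4.6]. Gaps between linear and nonlinear estimators are also known for i.i.d. data [9, 10]. We know of no earlier sharp constant for either kind of latency on a delay line of order $p>1$.

## 2. REGRESSION WITH LATENCY AND UPPER BOUNDS ON THE REGRET

Let $\mathcal R_1,\ldots,\mathcal R_J$ partition $[-A_y,A_y]^p$. Each region is assumed to have an interior point and a nowhere dense boundary. Entries of a window are indexed by $0,\ldots,p-1$, with unit vectors $e_0,\ldots,e_{p-1}$, and the observations are zero before time 1. Two families of partitions will recur.

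- **Concentric.** Here $\mathcal R_j=\{z\in[-A_y,A_y]^p:\rho_{j-1}<\|z\|\le\rho_j\}$, with the origin added to $\mathcal R_1$ and $0=\rho_0<\cdots<\rho_J=\|(A_y,\ldots,A_y)\|$. The norm is invariant under permutations and sign changes.
- **Context tree.** The range $[-A_y,A_y]$ is cut into $M\ge2$ intervals of positive length, called cells. Each region is specified by a word of length at most $p$ that lists the cells of the newest samples. If all $J=M^p$ words have length $p$, we speak of a *quantizer partition*.

Let $\phi[t]\in\mathbb R^{pJ}$ contain $\underline y[t]$ in the block of its region and zeros elsewhere. For a class $\mathcal Q$ of sequential regressors $\tilde x$, a set $\mathcal W\subseteq\mathbb R^{pJ}$ and a fixed $\delta>0$, define

$$
R_n(\mathcal Q,\mathcal W)=\inf_{\tilde x\in\mathcal Q}\ \sup_{x^n,y^n}\ \sup_{w\in\mathcal W}\Big\{\sum_{t=1}^n(x[t]-\tilde x[t])^2-\sum_{t=1}^n(x[t]-w^{\mathrm T}\phi[t])^2-\delta\|w\|_2^2\Big\}. \tag{1}
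$$

The penalty is that of [2]; see [12] for the effect of dropping it. We consider two classes of regressors.

- In $\mathcal Q_D$, the estimate $\tilde x[t]$ is any function of $y^t$ and $x^{t-D}$. The setting of [1] is $D=1$.
- In the *strictly causal* class $\mathcal Q_{\rm sc}$, the estimate is $\tilde w[t]^{\mathrm T}\phi[t]$, where $\tilde w[t]\in\mathbb R^{pJ}$ is any function of $y^{t-1}$ and $x^{t-1}$.

### 2.1. Late Outcomes

Let $N_j$ be the largest possible number of visits to $\mathcal R_j$ in $D$ consecutive steps.

**Theorem 1:** *For every partition,*

$$
R_n(\mathcal Q_D,\mathbb R^{pJ})\le pA^2\sum_{j=1}^JN_j\,\ln\Big(1+\frac{(n+D)A_y^2}{\delta}\Big). \tag{2}
$$

*Proof.* We apply the interleaving method of [5, 6] within each region. By [3, Theorem 1], the Vovk–Azoury–Warmuth regressor with parameter $a$, run on $k$ examples, exceeds the loss of any $w\in\mathbb R^p$ by at most $a\|w\|_2^2+pA^2\ln(1+kA_y^2/a)$. Assign the visits to $\mathcal R_j$ cyclically to $N_j$ copies with $a=\delta/N_j$. Successive visits given to one copy are at least $D$ steps apart, so it has all its earlier outcomes in time. Summing over the copies, with $k\le\lceil n/N_j\rceil$, gives Eq. (2). ∎

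### 2.2. Strictly Causal Weights

Let $\mathcal W=\prod_j\mathcal W_j$, where each $\mathcal W_j\subseteq\mathbb R^p$ is closed, convex and contains $0$. Put $Y_j=\sup\{|z_0|:z\in\mathcal R_j\}$.

**Theorem 2:** *Suppose that for each $j$, either $|w^{\mathrm T}z|\le B_j$ on $\mathcal W_j\times\mathcal R_j$, or $A+2Y_j|w_0|\le B_j$ on $\mathcal W_j$. Then*

$$
R_n(\mathcal Q_{\rm sc},\mathcal W)\le\sum_{j=1}^J\big[(p-1)A^2+(A+B_j)^2\big]\ln\Big(1+\frac{nA_y^2}{\delta}\Big). \tag{3}
$$

Only one tap per region pays the larger constant. Under the second condition, the other taps need no bound at all.

*Proof.* Fix a region, and let $(z_k,x_k)$ be the window and outcome at its $k$-th visit. A prime denotes deletion of entry $0$ from a vector, or of row and column $0$ from a matrix. Set

$$
S_k=\delta I+\sum_{i\le k}z_iz_i^{\mathrm T},\qquad 1-h_k=\frac{\det S_{k-1}}{\det S_k},\qquad 1-\alpha_k=\frac{\det S'_{k-1}}{\det S'_k}.
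$$

Write $\|v\|_S^2=v^{\mathrm T}Sv$. Starting from $\theta_1=0$, run recursive least squares with projections (compare [8]):

$$
\theta_{k+1}=\arg\min_{w\in\mathcal W_j}\big\{\|w-\theta_k\|_{S_{k-1}}^2+(x_k-w^{\mathrm T}z_k)^2\big\}.
$$

Obtain $\bar\theta_k$ from $\theta_k$ by multiplying $\theta_k'$ by the largest $c\in[0,1]$ with $c|\theta_k'^{\mathrm T}z_k'|\le A+Y_j|\theta_{k,0}|$. The regressor uses the weights $(1-\alpha_k)\bar\theta_k$. This is the shrinkage of [3, 4], computed from the old taps alone. It depends on $z_k$ only through $z'_k$, so every region can prepare its weights one step ahead.

Let $m_k=\theta_k^{\mathrm T}z_k$ and $\bar m_k=\bar\theta_k^{\mathrm T}z_k$. The quadratic in braces has Hessian $2S_k$ and unconstrained minimum $(1-h_k)(x_k-m_k)^2$. On $\mathcal W_j$ it is therefore at least this minimum plus $\|w-\theta_{k+1}\|_{S_k}^2$. Telescoping gives, for $w\in\mathcal W_j$,

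$$
\sum_k(1-h_k)(x_k-m_k)^2\le\sum_k(x_k-w^{\mathrm T}z_k)^2+\delta\|w\|_2^2. \tag{4}
$$

The Schur complement $f_k=\det S_k/\det S'_k=\min\{v^{\mathrm T}S_kv:v_0=1\}$ is nondecreasing and lies in $[\delta,\delta+nA_y^2]$. As in fast least squares filters [11], $h_k-\alpha_k=(1-\alpha_k)(1-f_{k-1}/f_k)\ge0$. With $\Lambda=\ln(1+nA_y^2/\delta)$, the inequality $1-s\le-\ln s$ and Hadamard's inequality yield

$$
\sum_k(h_k-\alpha_k)\le\Lambda,\qquad\sum_k\alpha_k\le(p-1)\Lambda. \tag{5}
$$

If $c<1$, then $A\le\bar m_k\le m_k$ or $m_k\le\bar m_k\le-A$. Thus in all cases $|x_k-\bar m_k|\le|x_k-m_k|$ and $|\bar m_k|\le\min\{|m_k|,A+2Y_j|\theta_{k,0}|\}\le B_j$. By convexity,

$$
\begin{aligned}
(x_k-(1-\alpha_k)\bar m_k)^2&\le(1-\alpha_k)(x_k-\bar m_k)^2+\alpha_kx_k^2\\
&\le(1-h_k)(x_k-m_k)^2+(h_k-\alpha_k)(A+B_j)^2+\alpha_kA^2 .
\end{aligned}
$$

Summing over visits and regions and using Eqs. (4) and (5) proves Eq. (3). ∎

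## 3. LOWER BOUND ON THE REGRET FOR LATE OUTCOMES

Define the *period* $\tau_j$ of $\mathcal R_j$ as the least period of a periodic sequence that visits $\mathcal R_j$ and whose windows are all interior points of their regions. Since the boundaries are nowhere dense, $\tau_j\le p$.

**Theorem 3:** *Let $\mathcal W$ contain a neighborhood of $0$. For every partition and every $\epsilon>0$, there is a constant $G$ such that for all $n$,*

$$
R_n(\mathcal Q_D,\mathcal W)\ge(1-\epsilon)\,pA^2\sum_{j=1}^J\Big\lceil\frac D{\tau_j}\Big\rceil\ln n-G. \tag{6}
$$

If no region can be revisited sooner than its period, then $N_j=\lceil D/\tau_j\rceil$, and Eqs. (2) and (6) match.

**Corollary 1:** *For concentric and for context tree partitions,*

$$
\lim_{n\to\infty}\frac{R_n(\mathcal Q_D,\mathbb R^{pJ})}{A^2\ln n}=p\sum_{j=1}^J\Big\lceil\frac D{\tau_j}\Big\rceil .
$$

*For concentric regions the limit is $pJD$. For a context tree, $\tau_j$ is the shortest period of the word of $\mathcal R_j$. For a quantizer partition with $D\le p$, the limit is at most $pJ(1+4M^{D-1-p})$.*

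*Proof.* Every concentric region has a constant vector in its interior, so $\tau_j=1$.

A period of a word $\sigma$ is an $r\ge1$ with $\sigma_k=\sigma_{k+r}$ whenever both are defined. Two visits $r$ steps apart force $r$ to be a period. Conversely, extending $\sigma$ with period $r$ and taking the midpoints of its cells gives a sequence with interior windows.

At most $M^r$ words of length $p$ have period $r$, and $\lceil D/r\rceil-1\le D-r$ for $r<D$. Hence $\sum_j\lceil D/\tau_j\rceil-J\le\sum_{r<D}(D-r)M^r\le4M^{D-1}$. ∎

Thus a delay equal to the filter length multiplies the regret by $p$ on concentric regions, but by at most $3$ on a quantizer partition.

The bounds also meet for fine partitions of any shape. Suppose all regions have diameter at most $\Delta$ and volume at least $c\Delta^p$. A region that can be revisited after $r<p$ steps lies within $O(\Delta)$ of the hyperplane $z_0=z_r$. Only a fraction $O(\Delta)$ of the regions do so. For fixed $p$, $D$ and $c$, both bounds therefore have coefficient $pJA^2(\lceil D/p\rceil+O(\Delta))$.

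### 3.1. Distribution on the Sequences

We first prove a lemma that serves both classes of regressors. It extends the beta prior calculation of [3, 1], with the posterior mean replaced by an explicit martingale.

Fix $w^*$ in the interior of $\mathcal W$. An *experiment* has three ingredients.

1. A random *frame* of $T\ge p$ observations. It takes finitely many values, all ending in the same $p-1$ samples. These samples also serve as the past of the frame, which therefore determines $T$ vectors $\phi[t]$.
2. For each $\theta$ near $w^*$, a conditional law, continuous in $\theta$, for $T$ outcomes in $\{\pm A\}$. The residuals $\xi[t]=x[t]-\theta^{\mathrm T}\phi[t]$ must satisfy, within the frame,
$$
\mathrm E\big[\xi[t]\mid y^t,x^{t-D}\big]=0\ \text{ for }\mathcal Q_D,\qquad \mathrm E\big[\xi[t]\phi[t]\mid y^{t-1},x^{t-1}\big]=0\ \text{ for }\mathcal Q_{\rm sc}. \tag{7}
$$
3. A subspace $\mathcal L\subseteq\mathbb R^{pJ}$ on which $V=\mathrm E\sum_t\phi[t]\phi[t]^{\mathrm T}$ is positive definite.

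Let the columns of $F$ be a basis of $\mathcal L$, and put $P=F(F^{\mathrm T}VF)^{-1}F^{\mathrm T}$, with $P=0$ if $\mathcal L=\{0\}$. Then $PVP=P$ and $\operatorname{tr}(PV)=\dim\mathcal L$. With $g=\sum_t\xi[t]\phi[t]$, the *value* of the experiment is $\kappa=\mathrm E[g^{\mathrm T}Pg]$, evaluated at $\theta=w^*$.

**Lemma 1:** *Take a finite list of experiments in which each $\mathcal L_i$ is orthogonal to every vector $\phi[t]$ that can occur in an earlier experiment. For every $\epsilon>0$, there is a constant $G$ such that $R_n(\mathcal Q,\mathcal W)\ge(\sum_i\kappa_i-\epsilon)\ln n-G$ for all $n$.*

To prove this, we lower bound the expected regret under the following distribution. Run the experiments in order, each for $K$ independent frames of observations, preceded by $p-1$ samples that load the delay line. Take $K$ as large as $n$ allows, so that $\ln K=\ln n-O(1)$. Only $O(1)$ steps lie outside the frames, and we give them outcome $0$.

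Start with $\theta=w^*$. In the $k$-th frame of experiment $i$, draw the outcomes using the current $\theta$, and then add to $\theta$ the increment

$$
\Delta\theta=\frac{\chi\,P_i\,g}{k+C},\qquad\chi=\mathbf 1\{\|\theta-w^*\|_2<r\}.
$$

Here $r$ is small, and $C$ is large depending on $r$. The increments are $O(1/C)$, so $\theta$ stays within $2r$ of $w^*$, where it belongs to $\mathcal W$ and all the laws are defined. Equation (7) gives $\mathrm E\,g=0$. Hence $\theta$ is a martingale, and its total variance is $O(1/C)$. By Kolmogorov's inequality, the probability that $\chi$ ever vanishes is $O(1/(Cr^2))$.

### 3.2. Loss of Sequential Regressor

For either class, Eq. (7) makes $\xi[t]$ orthogonal to $\theta^{\mathrm T}\phi[t]-\tilde x[t]$, given the earlier frames. The expected loss of every regressor in the class is therefore at least $\mathrm E\sum_t\xi[t]^2$, summed over all frames.

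### 3.3. Loss of Batch Regressor

Let $w$ be the final value of $\theta$. Its penalty and its loss outside the frames are $O(1)$. Inside a frame,

$$
x[t]-w^{\mathrm T}\phi[t]=\xi[t]-\phi[t]^{\mathrm T}\sum\Delta\theta,
$$

where the sum runs over that frame and all later ones. Later increments have conditional mean zero, so squaring and summing gives

$$
\mathrm E\sum_t\big[\xi[t]^2-(x[t]-w^{\mathrm T}\phi[t])^2\big]=\sum_{\text{frames}}\mathrm E\big[2g^{\mathrm T}\Delta\theta-\Delta\theta^{\mathrm T}S\,\Delta\theta\big]. \tag{8}
$$

Here $S$ sums $\phi[t]\phi[t]^{\mathrm T}$ over the frames up to and including the current one. Since $\Delta\theta\in\mathcal L_i$, earlier experiments may be omitted from $S$. What remains is a sum of $k$ bounded i.i.d. matrices, so $\mathrm E\|S-kV_i\|=O(\sqrt k)$. The term of Eq. (8) for this frame is then at least

$$
\Big(\frac2{k+C}-\frac k{(k+C)^2}\Big)\mathrm E[\chi g^{\mathrm T}P_ig]-O(k^{-3/2})\ \ge\ \frac{\mathrm E[\chi g^{\mathrm T}P_ig]}{k+C}-O(k^{-3/2}).
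$$

By continuity in $\theta$, taking $r$ small and then $C$ large brings $\mathrm E[\chi g^{\mathrm T}P_ig]$ arbitrarily close to $\kappa_i$, uniformly in $k$ and $n$. Summing over $k\le K$ and $i$ proves Lemma 1. ∎

### 3.4. Proof of Theorem 3

A sequence of period $\tau$ repeats its windows exactly, but it excites at most $\tau$ directions. We add a slow modulation that excites all directions while keeping the repetition almost exact in each.

Take $w^*=0$. Among the regions not visited by earlier experiments, choose one of least period $\tau$, and let $u$ be a sequence realizing that period. Every new region visited by $u$ has period at most $\tau$ by definition, and at least $\tau$ by our choice. Let $\mathcal L$ consist of the blocks of these new regions.

Put $N=\lceil D/\tau\rceil$, $T=LN\tau$ with an integer $L>2p$, and $\omega=2\pi/T$. The frame is one period of

$$
y[t]=u[t]+\eta\sum_{k=1}^p\cos(k\omega t),
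$$

where $\eta>0$ is so small that $y$ and $u$ visit the same regions at the same times.

On each residue class modulo $\tau$, the window is a trigonometric polynomial of degree $p$ in $\omega t$. Its coefficient at frequency $k\omega$ is a nonzero multiple of $(e^{-\mathrm ik\omega l})_{l=0}^{p-1}$. For $k=1,\ldots,p$ these vectors form a nonsingular Vandermonde matrix, so $V$ is positive definite on $\mathcal L$. For any multiple $s$ of $\tau$, Parseval's identity on each residue class gives

$$
\sum_{t=1}^T\|\phi[t+s]-\phi[t]\|_P^2\le(p\omega s)^2\sum_{t=1}^T\|\phi[t]\|_P^2=(p\omega s)^2\dim\mathcal L. \tag{9}
$$

This holds however badly conditioned $V$ is.

Split the frame into groups $\Gamma=\{t,t+\tau,\ldots,t+(N-1)\tau\}$. Each group receives an independent variable $U$, uniform on $[-A,A]$. For $t$ in the group, set $x[t]=A$ if $U\le\theta^{\mathrm T}\phi[t]$, and $x[t]=-A$ otherwise. Then $x[t]$ has mean $\theta^{\mathrm T}\phi[t]$. Because $(N-1)\tau<D$, no outcome of a group is revealed before all its estimates have been made. Thus Eq. (7) holds.

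At $\theta=0$, the outcomes in a group share one fair sign. By Eq. (9), the value is

$$
\begin{aligned}
A^2\sum_\Gamma\Big\|\sum_{t\in\Gamma}\phi[t]\Big\|_P^2
&=A^2\sum_\Gamma\Big(N\sum_{t\in\Gamma}\|\phi[t]\|_P^2-\sum_{\substack{s,t\in\Gamma\\ s<t}}\|\phi[s]-\phi[t]\|_P^2\Big)\\
&\ge A^2N\big(1-(p\omega D)^2\big)\dim\mathcal L .
\end{aligned}
$$

As $L\to\infty$, this tends to $pA^2\lceil D/\tau\rceil$ per new region. Repeating until all regions have been visited and applying Lemma 1 proves the theorem. ∎

## 4. LOWER BOUND ON THE REGRET FOR STRICTLY CAUSAL REGRESSION

We now show that Eq. (3) is sharp. Let $\mathcal W^B$ consist of the weights whose output is at most $B$ in magnitude on every region, where $B>0$.

**Theorem 4:** *In each of the cases below,*

$$
\lim_{n\to\infty}\frac{R_n(\mathcal Q_{\rm sc},\mathcal W)}{\ln n}=\sum_{j=1}^J\big[(p-1)A^2+(A+B_j)^2\big].
$$

*(a) Concentric regions, $p\ge2$, $\mathcal W=\mathcal W^B$, and $B_j=B$.*

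*(b) Regions concentric in the maximum norm, $p\ge3$, $\mathcal W_j=\{w:|w_0|\le\beta\}$ with $\beta>0$, and $B_j=A+2\beta\rho_j$.*

*(c) A quantizer partition, $p\ge3$, $\mathcal W=\mathcal W^B$ with $B\le A$, and $B_j=B$.*

For $B=A$ the limit is $(p+3)JA^2$, whereas Theorems 1 and 3 give $pJA^2$ for $\mathcal Q_1$ on the same weight set. Hence seeing the newest sample before setting the weights is worth exactly three taps per region. Letting $B\to\infty$ in (a) shows that, on those partitions, no strictly causal regressor has regret $O(\ln n)$ against all of $\mathbb R^{pJ}$.

Some loss is unavoidable on every partition.

**Theorem 5:** *If $\mathcal W$ contains a neighborhood of $0$, then $\liminf_n R_n(\mathcal Q_{\rm sc},\mathcal W)/\ln n>pJA^2$ for every partition and every $p\ge1$.*

In this section, the outcomes in a frame are independent given its observations, so it suffices to specify their means. By Eq. (7), the terms of $g$ are martingale differences, and the value of an experiment is

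$$
\kappa=\mathrm E\sum_t\xi[t]^2\,\|\phi[t]\|_P^2. \tag{10}
$$

### 4.1. Rare Jumps

As in [9, 10], we use rare examples that have both a large residual and high leverage. On a delay line, such an example must be inserted without disturbing the windows that follow it.

Fix $w^*$ interior to $\mathcal W$, a small $\epsilon>0$, and vectors $v_1,\ldots,v_J\in\mathbb R^p$ whose entry $0$ equals $1$. For $z\in\mathcal R_j$, write $m(z)=w_j^{*\mathrm T}z$. Call a periodic observation sequence *flat* if each of its windows $z$ satisfies $v_j^{\mathrm T}z=0$, where $\mathcal R_j\ni z$, and $|m(z)|<A$. Call it *quiet* if in addition $|m(z)|\le\epsilon$ throughout.

**Lemma 2:** *Suppose that the following hold for each $j$.*

*(i) The windows of quiet sequences that lie in $\mathcal R_j$ span $v_j^\perp$.*

*(ii) There are $a^*>0$ and periodic sequences $u,b$, with $b[0]=1$ and $b[t]=0$ for $2-p\le t\le-1$, such that $u+ab$ is flat for $0\le a\le a^*$.*

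*(iii) For $a,a'\in[0,a^*]$, the vector $\psi(a,a')=\underline u[0]+a\underline b[0]+(a'-a)e_0$ lies in $\mathcal R_1\cup\cdots\cup\mathcal R_j$, and $|m(\psi(a,a'))|<A$ whenever $|a-a'|$ is below some positive threshold.*

*(iv) The point $\psi(0,0)$ is interior to $\mathcal R_j$, the point $\psi(0,a^*)$ lies in $\mathcal R_j$, and $m(\psi(0,a^*))\ge B_j-\epsilon$.*

*Then $\liminf_nR_n(\mathcal Q_{\rm sc},\mathcal W)/\ln n\ge\sum_j[(p-1)(A^2-\epsilon^2)+(A+B_j-\epsilon)^2]$.*

*Proof.* First run finitely many quiet sequences that achieve the spans in (i), with outcome means $\theta^{\mathrm T}\phi[t]$. For each, let $\mathcal L$ be the orthogonal complement of the span of the earlier vectors $\phi[t]$ within the enlarged span. The dimensions add up to $(p-1)J$. By Eq. (10), each dimension contributes at least $A^2-\epsilon^2$.

Next add one experiment for each $j=1,\ldots,J$, in this order, with $\mathcal L$ spanned by $v_j$ placed in block $j$. For small $\eta>0$, put $\gamma=\eta^{3/2}$. Draw $a=a^*$ with probability $\gamma$, and $a=0$ or $a=\eta$ with probability $(1-\gamma)/2$ each. The frame starts at time $0$ and consists of $L+1$ common periods of $u$ and $b$, each necessarily of length at least $p-1$. In period $k=0,\ldots,L$, set

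$$
y[t]=u[t]+a_kb[t],\qquad a_k=a(1-k/L),\qquad a_{-1}=0.
$$

The first window of period $k$ is $\psi(a_{k-1},a_k)$. Because of the zeros of $b$, every other window in that period is a window of the flat sequence $u+a_kb$. Together with (iii), this gives the orthogonality required by Lemma 1.

All outcomes except the first have mean $\theta^{\mathrm T}\phi[t]$, which is feasible for large $L$ by (ii) and (iii). The first outcome is $-A$ when $a=a^*$; call its residual $\xi^*$. When $a=0$ or $a=\eta$, give the first residual mean $f_0$ or $f_1$, respectively, where

$$
\tfrac{1-\gamma}2(f_0+f_1)+\gamma\xi^*=0,\qquad\tfrac{1-\gamma}2\,\eta f_1+\gamma a^*\xi^*=0 .
$$

The three possible first windows lie in $\mathcal R_j$ and differ only in entry $0$, so these equations give Eq. (7). Their solution is $O(\sqrt\eta)$. It is therefore feasible for small $\eta$, since $|m(\psi(0,0))|<A$.

Flatness for small $a$ and linearity give $v_j^{\mathrm T}\psi(a,a')=a'-a$. Hence $F^{\mathrm T}VF\le(\gamma a^{*2}+\eta^2)(1+1/L)$. Keeping only the jump $a=a^*$ in Eq. (10), we obtain

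$$
\kappa\ge\frac{\gamma a^{*2}\,(A+B_j-\epsilon)^2}{(\gamma a^{*2}+\eta^2)(1+1/L)} .
$$

Apply Lemma 1, and let $\eta\to0$ and $L\to\infty$. ∎

### 4.2. Proof of Theorem 4 for Concentric Regions

By Theorem 2, it suffices to verify the conditions of Lemma 2 for arbitrarily small $\epsilon$. Below, $\lambda<1$ is close to $1$. Put $q=p-1$ and $v_j=e_0-e_q$ for all $j$. Let $b$ equal $1$ at multiples of $q$ and $0$ elsewhere.

*Case (a).* Let $c_j=\min\{A_y,\rho_j/\|e_0+e_q\|\}$. Swapping entries $0$ and $q$ of $z$ and then negating the vector preserves its norm. The average of the result and $z$ is $\frac12(z_0-z_q)(e_0-e_q)$. Hence $|z_0-z_q|\le2c_j$ on $\mathcal R_j$, and

$$
w_j^*=\frac{\lambda B}{2c_j}(e_0-e_q)
$$

is interior to $\mathcal W_j$. Choose $c$ just below $c_j$, and $c'\in[0,A_y)$ such that $(c,c',\ldots,c',c)$ is interior to $\mathcal R_j$. If $c_j=\rho_j/\|e_0+e_q\|$, take $c'=0$. Otherwise $c_j=A_y$, and the norm passes continuously from below $\rho_j$ to above $\rho_{j-1}$ as $c'$ increases, so a suitable $c'$ exists.

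Every $q$-periodic sequence is quiet. Their windows fill $v_j^\perp$ near this interior point, which gives (i). Let $u$ equal $-c$ at multiples of $q$ and $c'$ elsewhere, and put $a^*=2c$. Then (ii) holds, and

$$
\psi(a,a')=(a'-c,c',\ldots,c',a-c).
$$

A norm invariant under sign changes is monotone in the magnitudes of the entries, so these vectors lie in $\mathcal R_1\cup\cdots\cup\mathcal R_j$. In $\mathcal R_i$ their output is $\lambda B(a'-a)/(2c_i)$. This gives (iii) and (iv).

*Case (b).* Use the same $u$ and $a^*$, with $c'=0$ and $c$ just below $\rho_j$, and take

$$
w_j^*=\lambda\big[\beta(e_0-e_q)+(A/\rho_j)(e_1-e_q)\big].
$$

The $q$-periodic sequences close to a constant in $(\rho_{j-1},\rho_j)$ are quiet, which gives (i). The windows of $u+ab$ are $(a-c)(e_0+e_q)$ and $(a-c)e_k$ for $0<k<q$. Their outputs have magnitude at most $\lambda A$, which gives (ii). Similarly, $|m(\psi(a,a'))|\le\lambda(A+\beta|a'-a|)$, which gives (iii). Finally, $m(\psi(0,2c))=\lambda(2\beta c+Ac/\rho_j)$, which gives (iv). ∎

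### 4.3. Proof of Theorem 4 for Quantizer Partitions

We treat each class of cyclic rotations of a word separately. All windows used for a class will stay in its own regions.

For a constant word, the region is $I^p$ for a cell $I$ of length $|I|$. Take $v_j$ and $b$ as in Section 4.2, and $w_j^*=\lambda B(e_0-e_q)/|I|$. Let $u$ be a constant just above the left end of $I$, and let $u+a^*$ be just below the right end. Every $q$-periodic sequence in $I$ is quiet, and (i)–(iv) follow.

Extend a nonconstant word to a $p$-periodic sequence of cells $(I_t)$. Its least period $d\ge2$ divides $p$, and the class has $d$ regions, indexed by time modulo $d$. Identify $p$-periodic sequences with vectors in $\mathbb R^p$. Let $\mathcal U$ be the open box of those with $u[t]$ interior to $I_t$, and let $\bar u$ be its center.

We seek a nonzero $d$-periodic sequence $\nu\perp\bar u$, and weights whose output is bounded by $\lambda B$ and vanishes on all windows of $\bar u$. For each $t$, we also need some $u^{(t)}\in\mathcal U\cap\nu^\perp$ whose output at time $t$ is close to $\lambda B$.

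- If $d=p$, choose a linear form $\ell$ with $\ell(\bar u)=0$ and $\sup_{\mathcal U}|\ell|=\lambda B$. Let the weights of each region compute $\ell(u)$ from the window of $u$. Take all $u^{(t)}$ equal to one point of $\mathcal U$ that nearly maximizes $\ell$. Since $p\ge3$, some $\nu\ne0$ is orthogonal to this point and to $\bar u$.
- If $d<p$, choose any nonzero $d$-periodic $\nu\perp\bar u$. Use the weights $\lambda B(e_0-e_d)/|I_t|$ in the region of time $t$. Obtain $u^{(t)}$ from $\bar u$ by raising entry $t$ and lowering entry $t-d$ by the same amount, just below $|I_t|/2$.

Perturb $\nu$ slightly, keeping it $d$-periodic, so that no entry is zero. Replace $\bar u$ and the $u^{(t)}$ by their projections on the new $\nu^\perp$. They remain in $\mathcal U$, and their outputs change arbitrarily little. For the region of time $t$, set $v_j=\underline\nu[t]/\nu[t]$.

Since $\lambda B<A$, every sequence in $\mathcal U\cap\nu^\perp$ is flat. Those near $\bar u$ are quiet, and their windows fill a relatively open subset of $v_j^\perp$. This gives (i). For the other conditions, shift time so that the region in question occurs at $t=0$, and take $u=u^{(0)}$. Let $b$ be $p$-periodic with

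$$
b[0]=1,\qquad b[1]=-\nu[0]/\nu[1],\qquad b[2]=\cdots=b[p-1]=0 .
$$

Then $b\perp\nu$, and (ii)–(iv) hold for all sufficiently small $a^*>0$. ∎

### 4.4. Proof of Theorem 5

Choose a finite set $\mathcal Y\subset[-A_y,A_y]$ such that $\mathcal Y^p$ contains a basis inside every region. We also require it to contain four points $z^{(1)},\ldots,z^{(4)}$ of $\mathcal R_1$ that differ only in their leading entries $y_1,\ldots,y_4$. Use one experiment, with $\mathcal L=\mathbb R^{pJ}$, whose frame has $p$ independent uniform samples from $\mathcal Y$ followed by $p-1$ zeros. Let $w_1^*=\mu e_0$ for a small $\mu>0$, and let the other blocks of $w^*$ vanish.

On the line through the four points, $\|\phi\|_P^2$ is a quadratic $H(y)$ with positive leading coefficient, so $yH(y)$ is a cubic. A suitable multiple of the third divided difference therefore gives numbers $|f_i|\le A/2$ with

$$
\sum_if_i=\sum_if_iy_i=0,\qquad\sum_if_iy_iH(y_i)<0 .
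$$

Give each outcome mean $\theta^{\mathrm T}\phi[t]$, adding $f_i$ at the $p$-th step if the window is $z^{(i)}$. Then Eq. (7) holds, and Eq. (10) gives

$$
\kappa=pJA^2-2\mu\,|\mathcal Y|^{-p}\sum_if_iy_iH(y_i)-O(\mu^2).
$$

This exceeds $pJA^2$ for small $\mu$, and Lemma 1 completes the proof. ∎

## 5. NUMERICAL EXAMPLE

Take $p=4$ and $J=16$, and compare concentric regions with the partition by the signs of the four taps. Among the sixteen sign words, the shortest periods $1,2,3,4$ occur $2,2,6,6$ times. Corollary 1 and Theorem 4 give the following exact limits of $R_n/(A^2\ln n)$.

| Partition | $D=1$ | $D=2$ | $D=3$ | $D=4$ | Strictly causal, $B=A$ |
|---|---|---|---|---|---|
| Concentric | 64 | 128 | 192 | 256 | 112 |
| Signs | 64 | 72 | 88 | 120 | 112 |

## 6. CONCLUSIONS

With latency, the number of parameters no longer determines the leading term of the regret. On concentric and context tree partitions, late outcomes multiply the cost of region $j$ by exactly $\lceil D/\tau_j\rceil$, so the concentric regions of [1] are the worst case. A late observation costs exactly three extra taps per region in cases (a) and (c) of Theorem 4 with $B=A$.

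For arbitrary partitions, our upper and lower bounds hold but need not coincide. The exact constant for such partitions, and for both latencies together, remains open.
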